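# A SHORT PROOF OF THE ANEVSKI–HÖSSJER LIMIT THEOREMS FOR CONVEX MINORANTS

Claude

*Autonomous unpublished manuscript*

The limit theorems of Anevski and Hössjer for the greatest convex minorant of a stochastic process, and for its slope, are given a short common proof. Their hypotheses are shown to force superlinear growth of the rescaled processes. With high probability, the tangent at the origin to a truncated minorant then lies below the entire path, and truncation causes no error at all. One of the original hypotheses turns out to be redundant, and a misprint in another is corrected.

**1. Introduction.** For a real function $x$ on an interval $J$, denote by $T_J(x)$ its greatest convex minorant and by $T_J(x)'$ the right derivative of that minorant. If $x_n$ is a partial sum process, $T_J(x_n)'$ is the isotonic regression estimator. If $x_n$ is an empirical distribution function, it is the Grenander estimator of an increasing density. Anevski and Hössjer [1] treat these and many other estimators by means of two general limit theorems,

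$$d_n^{-p}\bigl[T_J(x_n)(t_0)-x_n(t_0)\bigr]\xrightarrow{\mathcal L}T_{\mathbb R}(y)(0),\tag{1}$$

$$d_n^{-p+1}\bigl[T_J(x_n)'(t_0)-x_{b,n}'(t_0)\bigr]\xrightarrow{\mathcal L}T_{\mathbb R}(y)'(0).\tag{2}$$

Here $x_{b,n}$ is the deterministic part of $x_n$, and $y(s)=A|s|^p+\tilde v(s)$ is the weak limit of a version $y_n$ of $x_n$ rescaled around $t_0$. The process $\tilde v$ need be neither Gaussian nor continuous. For later applications, see [3] and [2].

The difficulty is that $y_n$ converges only on compact intervals, whereas a minorant depends on the whole path. Prakasa Rao [10] met it by truncating to a compact interval and showing that the effect is negligible. His method was developed by Brunk [4], Wright [14] and Leurgans [8]. It underlies [1] as well as the present paper.

Groeneboom [6] introduced a second method, which turns statements about slopes into statements about minimizers; for general versions, see Westling and Carone [13] and Cattaneo, Jansson and Nagasawa [5]. It gives results of type (2) under other hypotheses. It requires tightness of the minimizers and an argmin continuous mapping theorem, whose usual form asks for a unique minimizer in the limit. No such uniqueness is assumed in [1].

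The work closest to ours concerns exact agreement of the truncated and global minorants. For the empirical distribution function this appears in Kim and Pollard [7], Example 6.5, and a deterministic criterion is given by Wang and Woodroofe [12], Lemmas 5.1 and 5.2. Sen, Banerjee and Woodroofe [11], Proposition 2.4 and Corollary 2.6, prove exact agreement for empirical distribution functions of triangular arrays and for continuous limit processes of superlinear growth, and deduce weak convergence. Their device for the limit process is to extend the truncated envelope linearly and bound its slope. Lemma A.1 below is a one-point version of it with an explicit constant, and we do not claim that idea as new.

Our contribution is the observation that the hypotheses of [1] pass superlinear growth from $y$ back to $y_n$, so that this one elementary lemma handles both. In [1] the tail condition on $\tilde v$ is used only for the limit process, and $y_n$ is truncated under a linear lower bound. This leads, in Theorem A.1 and Lemmas A.1, A.3 and A.4 there, to a study of points of touch, a monotonicity lemma for the difference of two slopes, three cases for the position of a tangent line, a chain of estimates of difference quotients, and a separate passage from slopes to values. In the present proof only the trivial case remains, that of a tangent lying below the whole path, and it settles value and slope together. From probability theory we need only the definition of weak convergence, and the portmanteau and Slutsky theorems for real random variables.

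Section 2 states the assumptions and derives (1) and (2) from a truncation lemma. Section 3 records two by-products. The truncation lemma is proved in Appendix A, and Appendix B deals with the misprint.

**2. Limit distributions.** Let $t_0$ be an interior point of a finite or infinite interval $J$, and let $D(J)$ consist of the right continuous functions on $J$ with left limits. We consider processes $x_n=x_{b,n}+v_n$, a.s. bounded from below, where $x_n$ and $v_n$ have paths in $D(J)$ and $x_{b,n}$ is deterministic and convex. Fix $1<p<\infty$ and $d_n\downarrow0$. For $s\in J_n=d_n^{-1}(J-t_0)$ put

$$\begin{aligned}
\tilde v_n(s)&=d_n^{-p}\bigl[v_n(t_0+sd_n)-v_n(t_0)\bigr],\\
g_n(s)&=d_n^{-p}\bigl[x_{b,n}(t_0+sd_n)-x_{b,n}(t_0)-x_{b,n}'(t_0)sd_n\bigr],
\end{aligned}$$

and $y_n=g_n+\tilde v_n$. Thus

$$y_n(s)=d_n^{-p}\bigl[x_n(t_0+sd_n)-x_n(t_0)-x_{b,n}'(t_0)sd_n\bigr].\tag{3}$$

Arguments of $y_n$ always range over $J_n$. The letter $c$ denotes a positive integer, and $n$ is taken so large that $[-c,c]\subset J_n$. We write $T_c=T_{[-c,c]}$, and $T$ for the minorant over the whole domain of a function. Set

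$$H(z)=\bigl(T(z)(0),\,T(z)'(0)\bigr),\qquad H_c(z)=\bigl(T_c(z)(0),\,T_c(z)'(0)\bigr).$$

The affine substitution (3) preserves order and maps the convex minorants of $x_n$ onto those of $y_n$. Hence the left-hand sides of (1) and (2) are the two coordinates of $H(y_n)$.

As in [1] and Pollard [9], $D[-c,c]$ carries the supremum norm and the $\sigma$-algebra generated by the balls, or equivalently by the coordinates. Weak convergence means convergence of the expectations of bounded, continuous, measurable functionals. All functionals below are measurable, because a minorant is an infimum of chord values, and right continuity allows each infimum to be taken over a countable set.

The assumptions are numbered as in [1]. Assumption A3 of that paper is not needed; see Section 3.

ASSUMPTION A1 (Local limit of the noise). There is a process $\tilde v$ with paths in $D(\mathbb R)$ such that $\tilde v_n\xrightarrow{\mathcal L}\tilde v$ in $D[-c,c]$ for every $c$.

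ASSUMPTION A2 (Local limit of the drift). For some $A>0$, $g_n(s)\to A|s|^p$ uniformly on compact sets.

Put $y(s)=A|s|^p+\tilde v(s)$. For every measurable Lipschitz functional $h$ on $D[-c,c]$,

$$h(y_n)\xrightarrow{\mathcal L}h(y).\tag{4}$$

Indeed, $h(A|\cdot|^p+\tilde v_n)\xrightarrow{\mathcal L}h(y)$ by Assumption A1, and $h(y_n)-h(A|\cdot|^p+\tilde v_n)\to0$ by Assumption A2. In particular, $y(0)=0$ a.s., since $y_n(0)=0$.

ASSUMPTION A4 (No distant dips). For all $\varepsilon,\delta,\tau>0$ and either choice of sign, every sufficiently large $c$ satisfies

$$\limsup_{n\to\infty}P\left(\inf_{\tau\le s\le c}\frac{y_n(\pm s)}{s}-\inf_{s\ge\tau}\frac{y_n(\pm s)}{s}>\varepsilon\right)<\delta.\tag{5}$$

NOTE 1. With the plus sign, (5) is the first half of Assumption A4 in [1]. The second half is printed there with infima of $y_n(s)/s$ over negative $s$ where suprema are needed, and with suprema it is (5) with the minus sign. As printed, it is vacuous and both theorems would be false; see Appendix B.

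ASSUMPTION A5 (Growth of the limit). As $\tau\to\infty$, $\sup_{|s|\ge\tau}|\tilde v(s)|/|s|^p\to0$ in probability.

The supremum is monotone in $\tau$, so it also tends to zero almost surely. Since $p>1$ and the paths of $y$ are locally bounded, it follows that, almost surely,

$$\lim_{|s|\to\infty}\frac{y(s)}{|s|}=\infty\qquad\text{and}\qquad\inf_{s\in\mathbb R} y(s)>-\infty.\tag{6}$$

THEOREM 1. *Under Assumptions* A1, A2, A4 *and* A5, *the convergence* (1) *holds as $n\to\infty$.*

PROOF. Let $h$ and $h_c$ be the first coordinates of $H$ and $H_c$. The map $T_c$ is monotone and commutes with the addition of constants, so $h_c$ is Lipschitz. By (4),

$$h_c(y_n)\xrightarrow{\mathcal L}h_c(y)\qquad\text{for every }c.\tag{7}$$

If $f:\mathbb R\to[0,1]$ is continuous, then

$$\begin{aligned}
|Ef(h(y_n))-Ef(h(y))|\le{}&|Ef(h_c(y_n))-Ef(h_c(y))|\\
&+P\bigl(H(y_n)\ne H_c(y_n)\bigr)+P\bigl(H(y)\ne H_c(y)\bigr).
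\end{aligned}\tag{8}$$

Given $\delta>0$, take $c$ as in Lemma A.2 of Appendix A. By that lemma and (7), the upper limit of the right-hand side is at most $6\delta$. Hence $h(y_n)\xrightarrow{\mathcal L}h(y)$, which is (1). $\square$

The slope is not a continuous functional, and for it the local convergence (7) is a hypothesis in [1].

ASSUMPTION A6 (Local limit of the slope). $T_c(y_n)'(0)\xrightarrow{\mathcal L}T_c(y)'(0)$ for every $c$.

For $w\in D(\mathbb R)$ tending to $\infty$ in both directions, $\arg\min w$ denotes the infimum of the points $s$ with $w(s)=\inf w$. Should a jump prevent the infimum from being attained, we use the points with $w(s-)=\inf w$.

THEOREM 2. *Under Assumptions* A1, A2, A4, A5 *and* A6, *the convergence* (2) *holds as $n\to\infty$. Moreover, for every $a$ with $P(T(y)'(0)=a)=0$,*

$$\lim_{n\to\infty}P\bigl(d_n^{-p+1}[T_J(x_n)'(t_0)-x_{b,n}'(t_0)]<a\bigr)=P\Bigl(\arg\min_{s\in\mathbb R}\,(y(s)-as)>0\Bigr).\tag{9}$$

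PROOF. Let $h$ and $h_c$ now be the second coordinates of $H$ and $H_c$. Then (7) is Assumption A6, and (8) gives (2). Consequently the limit in (9) exists and equals $P(T(y)'(0)<a)$.

Put $w(s)=y(s)-as$. By (6), $s^*=\arg\min w$ is finite. Since $T(w)$ is continuous and $\inf w\le T(w)\le w$, we have $T(w)(s^*)=\inf w$. Thus $s^*$ minimizes the convex function $T(w)$, whose right derivative at $0$ is $T(y)'(0)-a$. It follows that $s^*>0$ if $T(y)'(0)<a$, and that $s^*\le0$ if $T(y)'(0)>a$. The remaining case has probability zero, which proves (9). $\square$

**3. Concluding remarks.** Assumption A3 of [1] asks that for each $\delta>0$ there be $\kappa,\tau>0$ with

$$\liminf_{n\to\infty}P\Bigl(\inf_{|s|\ge\tau}\bigl(y_n(s)-\kappa|s|\bigr)>0\Bigr)>1-\delta.$$

This follows from the other assumptions. The proof of Lemma A.2 gives $K,\tau>0$ such that $\inf_{|s|\ge\tau}y_n(s)/|s|>K$ outside an event whose upper limiting probability is less than $3\delta$, and one may take $\kappa=K/2$.

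The argument also gives exact agreement on any interval $[-\Delta,\Delta]$. Replace $z(\pm1)$ by $z(\pm(\Delta+1))$ in the definition of $\alpha_c$ below, and let $c\ge\Delta+1$. If $\ell$ is the right tangent to $T_c(z)$ at a point $|t|\le\Delta$, and $a$ is its slope, then

$$\ell(0)\le0,\qquad \ell(t)\ge\inf_{|s|\le c}z(s),\qquad \ell(t)+|a|\le\max\{z(-\Delta-1),z(\Delta+1)\}.$$

The proofs of both lemmas then go through unchanged. So, under the assumptions of Theorem 1, $T(y_n)=T_c(y_n)$ on $[-\Delta,\Delta]$ with probability tending to one as first $n\to\infty$ and then $c\to\infty$.

## APPENDIX A: PROOF OF THE TRUNCATION RESULT

Define

$$\alpha_c(z)=\max\{z(-1),z(1)\}-\inf_{|s|\le c}z(s),\qquad \beta_{\tau,c}(z)=\inf_{\tau\le|s|\le c}\frac{z(s)}{|s|},$$

and define $\alpha_\infty$ and $\beta_{\tau,\infty}$ by dropping the restriction $|s|\le c$. Then $\alpha_c\le\alpha_\infty$ and $\beta_{\tau,c}\ge\beta_{\tau,\infty}$.

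LEMMA A.1. *Let $z$ be a real function on an interval containing $[-c,c]$, with $z(0)=0$. Suppose that, for some finite $K$, we have $\alpha_c(z)\le K$, and $z(s)\ge K|s|$ whenever $|s|>c$. Then $H(z)=H_c(z)$.*

PROOF. Write $H_c(z)=(b,a)$ and $\ell(s)=b+as$. By convexity, $\ell\le T_c(z)\le z$ on $[-c,c]$. Evaluating at $0$ and at $\pm1$ gives

$$b\le0,\qquad b+|a|\le\max\{z(-1),z(1)\}.$$

Also $b\ge\inf_{|s|\le c}z(s)$, because constants are convex. Hence $|a|\le\alpha_c(z)\le K$, and so $\ell(s)\le K|s|\le z(s)$ for $|s|>c$. Thus $\ell$ is a convex minorant of $z$ on its whole domain, and

$$\ell\le T(z)\le T_c(z)\qquad\text{on }[-c,c].$$

The two outer functions have value $b$ and right derivative $a$ at the origin. Therefore so does $T(z)$. $\square$

LEMMA A.2. *Let Assumptions* A1, A2, A4 *and* A5 *hold, and let $\delta>0$. Then, for all sufficiently large $c$,*

$$P\bigl(H(y)\ne H_c(y)\bigr)\le2\delta,\qquad\limsup_{n\to\infty}P\bigl(H(y_n)\ne H_c(y_n)\bigr)\le4\delta.$$

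PROOF. By (6) we can choose first $K>0$ and then $\tau>0$ so that

$$P\bigl(\alpha_\infty(y)\ge K\bigr)<\delta,\qquad P\bigl(\beta_{\tau,\infty}(y)\le K+1\bigr)<\delta.$$

For $c\ge\tau$, Lemma A.1 applies to $y$ outside these two events. This proves the first claim.

Now let $c\ge\tau$ be so large that (5) holds with $\varepsilon=1$ for both signs. The functionals $\alpha_c$ and $\beta_{\tau,c}$ are Lipschitz on $D[-c,c]$. By (4) and the portmanteau theorem for closed half-lines,

$$\begin{aligned}
\limsup_{n\to\infty}P\bigl(\alpha_c(y_n)\ge K\bigr)&\le P\bigl(\alpha_c(y)\ge K\bigr)<\delta,\\
\limsup_{n\to\infty}P\bigl(\beta_{\tau,c}(y_n)\le K+1\bigr)&\le P\bigl(\beta_{\tau,c}(y)\le K+1\bigr)<\delta.
\end{aligned}$$

Outside these two events and the two events in (5),

$$\alpha_c(y_n)<K\qquad\text{and}\qquad\beta_{\tau,\infty}(y_n)\ge\beta_{\tau,c}(y_n)-1>K.$$

So Lemma A.1 applies to $y_n$, which proves the second claim. $\square$

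## APPENDIX B: THE LEFT HALF OF ASSUMPTION A4

This appendix justifies Note 1 and is not used in the proofs above. The event printed in the second half of Assumption A4 in [1] is

$$\inf_{-c\le s\le-\tau}\frac{y_n(s)}{s}-\inf_{s\le-\tau}\frac{y_n(s)}{s}<-\varepsilon.$$

It is empty, since the first infimum is over the smaller set.

A real condition on the left half-line is indispensable. Take $J=\mathbb R$, $t_0=0$, $p=2$, $x_{b,n}(t)=t^2$ and $x_n(t)=d_n^2y_n(t/d_n)$, where

$$y_n(s)=\begin{cases}s^2-2s,&s\ge-n,\\-s,&s<-n.\end{cases}$$

Assumptions A1, A2, A5 and A6 hold with $y(s)=s^2-2s$. Assumption A3 holds with $\tau=3$ and $\kappa=1/2$. Condition (5) holds with the plus sign, since $y_n(s)/s$ increases for $s>0$.

The line $-s-1/4$ lies below $y_n$, and it is the limit as $m\to\infty$ of the chords of $y_n$ between $-m$ and $1/2$. It therefore equals $T(y_n)$ on $(-\infty,1/2]$. Thus $H(y_n)=(-1/4,-1)$ for every $n$, while $H(y)=(0,-2)$, and both (1) and (2) fail.

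The correction costs nothing in the applications of [1]. They verify Assumption A4 through condition (14) of that paper, namely

$$\lim_{c\to\infty}\limsup_{n\to\infty}P\Bigl(\sup_{|s|\ge c}\bigl|\tilde v_n(s)/g_n(s)\bigr|>\varepsilon\Bigr)=0\qquad\text{for every }\varepsilon>0.$$

Together with Assumptions A1 and A2, this implies (5) for both signs. Indeed, $g_n$ is convex and nonnegative with $g_n(0)=0$. So, when the supremum above is at most $1/2$,

$$\inf_{s\ge c}\frac{y_n(\pm s)}{s}\ge\frac{g_n(\pm c)}{2c},$$

and the right-hand side tends to $Ac^{p-1}/2$. The sequence $y_n(\pm\tau)/\tau$ is tight by (4). Hence it lies below this bound with probability tending to one as first $n\to\infty$ and then $c\to\infty$. When both events occur, the two infima in (5) are equal.
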